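# Verifying the Stability of Stochastic Approximation with Finite-State Markov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the boundedness of the untruncated recursion
$$\theta_{n+1}=\theta_n+\frac{c}{n+1}H(\theta_n,X_{n+1}),$$
where $\{X_n\}$ is a finite-state Markov noise controlled by $\theta_n$, with transition probabilities that may be exponentially small in $|\theta_n|$. We assume that $H$ is bounded, that $H$ and the logarithms of the transition probabilities are Lipschitz and have radial limits, and that a Lyapunov condition holds at infinity. We first give a necessary and sufficient condition for *robust* stability, meaning stability that survives small time-dependent errors in $H$ and in the exponents of the transition probabilities. The condition is that one member of an explicit family of finite graphs has no cycle. It applies in every dimension and for every gain $c$. We then show that no such certificate exists for stability itself. For maximum likelihood in a finite exponential family, with Metropolis noise and stepsizes $1/n$, stability is decidable with one parameter and undecidable with two.

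## 1. Introduction

Suppose that we look for a zero of $h(\theta)=\sum_xH(\theta,x)\pi_\theta(x)$, $\theta\in\mathbb R^d$, where $\pi_\theta$ is accessible only as the invariant law of a Markov kernel $P_\theta$. Stochastic approximation with Markov state-dependent noise is the recursion
$$X_{n+1}\sim P_{\theta_n}(X_n,\cdot),\qquad \theta_{n+1}=\theta_n+\frac1{n+1}H(\theta_n,X_{n+1}),\qquad n\ge1.\tag{1}$$
A gain $c$ is included by replacing $H$ with $cH$. We call (1) *stable* if $\sup_n|\theta_n|<\infty$ almost surely from every initial condition.

Andrieu, Moulines and Priouret [1] obtained stability under verifiable conditions by restarting the recursion whenever it leaves an adaptive truncation set. Expanding projections [3] serve the same purpose. For the unmodified recursion, stability is known for small gains [21, 22] and under joint drift conditions [2]. Scaling arguments cover noise whose mixing does not deteriorate with $\theta$ [10, 19], and lock-in estimates give local results [17]. All these conditions are sufficient only. An example of Younes [22, Section 6.3] shows that slow mixing can make the algorithm fail.

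The difficulty appears when $|\theta_n|$ is of order $\log n$. The mixing time of $P_{\theta_n}$ can then exceed $n$, and the iterates stop following $h$. We ask how much can be verified in this regime, for a finite state space and bounded $H$. We make two contributions.

First, we replace the mean field by a deterministic model that remembers the metastable state of the noise. Discretising it gives finite graphs $\mathcal G_\eta$. Under assumptions (H1)–(H3) below, an acyclic graph proves stability, and a cycle produces an unstable perturbation of size $O(\eta)$ (Theorem 1). Within this setting, the criterion therefore covers every sufficient condition that tolerates small perturbations.

Second, we show that the tolerance cannot be removed. For a Metropolis algorithm maximising a strictly concave likelihood, stability has a closed-form criterion when $d=1$ (Theorem 2) and is undecidable when $d=2$ (Theorem 3). In the plane there is room for only one real register. We store an integer in the number of orders of magnitude between $\log n$ and $\log\log n$, and use the hitting times of the noise to detect the smaller scale.

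Several ingredients come from elsewhere. Spanning forests are the classical tool of metastability [14], and Theorem 2 is in the spirit of Hajek's annealing criterion [16]. The deterministic model plays the role of a fluid limit [13]. Its discretisation follows the theory of pseudo-orbits [7, 20], and the link between robustness and finite certificates appears in [4]. Undecidability is known for piecewise affine systems [5, 9], queueing networks [15] and Hawkes processes [6]. Our arithmetic encoding is Conway's [12].

## 2. Key results

### 2.1. Assumptions

The state space $\mathsf X$ has $m<\infty$ elements. Let $\mathcal E$ be the edge set of a strongly connected directed graph on $\mathsf X$, without loops.

**(H1)** $H$ is bounded and Lipschitz in $\theta$. As $s\to\infty$, $H(su,x)\to H_\infty(u,x)$ uniformly on $|u|=1$, and $H_\infty$ is Lipschitz there. We put $H_\infty(su,x)=H_\infty(u,x)$ for $s>0$.

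**(H2)** For $x\ne y$, $P_\theta(x,y)>0$ exactly when $(x,y)\in\mathcal E$. For $e\in\mathcal E$, $\log P_\theta(e)$ is Lipschitz in $\theta$, and $V_u(e)=-\lim_{s\to\infty}s^{-1}\log P_{su}(e)$ exists.

A *forest* is a set $F\subset\mathcal E$ with no cycle and at most one edge leaving each state. Its *roots* are the states with no outgoing edge, and $F(x)$ is the root reached from $x$. For $V\in[0,\infty)^{\mathcal E}$ set
$$V(F)=\sum_{e\in F}V(e)+\#\{\text{roots}\},\qquad \rho^V(x,y)=\min_{F(x)=y}V(F)-\min_FV(F).$$
Write $\rho_u=\rho^{V_u}$. We shall see that, when $\theta\approx u\log n$, a chain started at $x$ spends on average a fraction at most $n^{-\rho_u(x,y)+o(1)}$ of its next $n$ steps at $y$.

A *ground state* at $u$ is the root of a forest that minimises $V_u$ among forests with one root. Our last assumption is a Lyapunov condition for the mean field at infinity.

**(H3)** There is a function $w$, positively homogeneous of degree one, positive and $C^2$ away from $0$, such that $\langle\nabla w(u),H_\infty(u,y)\rangle<0$ whenever $u\neq0$ and $y$ is a ground state at $u$.

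### 2.2. The criterion

An *$\varepsilon$-perturbation* of (1) uses at step $n$ a measurable field $H_n$ and kernels $P_{n,\theta}$ with the same edges. We require $|H_n-H|\le\varepsilon$ and, for some $\Lambda<\infty$ and all $e\in\mathcal E$,
$$\Big|\log\frac{P_{n,\theta}(e)}{P_\theta(e)}\Big|\le\varepsilon|\theta|+\Lambda,\qquad \Big|\log\frac{P_{n+1,\theta'}(e)}{P_{n,\theta}(e)}\Big|\le\Lambda\Big(\frac1n+|\theta'-\theta|\Big).$$
The algorithm is *robustly stable* if, for some $\varepsilon>0$, all its $\varepsilon$-perturbations are stable. Note that (1) is a $0$-perturbation of itself.

Given $r,\eta>0$, the graph $\mathcal G_\eta$ has vertices $(u,x)$ with $x\in\mathsf X$, $u\in\eta^4\mathbb Z^d$ and $r\le|u|\le2\|H\|_\infty$. There is an edge $(u,x)\to(u',x')$ if there are states $x=y_0,\dots,y_k=x'$, $k\ge1$, and a vector $v\in\operatorname{conv}\{H_\infty(u,y_l):1\le l\le k\}$ such that
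$$\rho_u(y_{l-1},y_l)\le\eta\quad(1\le l\le k),\qquad |u'-u-\eta^2(v-u)|\le\eta^3.\tag{2}$$
Only the endpoints and the set of visited states matter, so this is a finite check. Loops count as cycles.

**Theorem 1.** *Assume (H1)–(H3). There are $r,\eta_0,K>0$ such that, for every $\eta\in(0,\eta_0]$:*

*(i) if $\mathcal G_\eta$ has no cycle, every $(\eta/K)$-perturbation of (1) is stable;*

*(ii) if $\mathcal G_\eta$ has a cycle, some $K\eta$-perturbation has $|\theta_n|\to\infty$ with positive probability from some initial condition.*

*Hence (1) is robustly stable if and only if $\mathcal G_\eta$ is acyclic for some $\eta\le\eta_0$.*

The radius $r$ depends only on $P$ and $w$. For a small gain the graph is empty, which recovers the small-gain theorem in this setting.

### 2.3. Exact stability

A *Metropolis instance* is a connected undirected graph on $\mathsf X$ together with a map $H:\mathsf X\to\mathbb Q^d$ such that $0$ is interior to $\operatorname{conv}H(\mathsf X)$. For neighbours $x,y$ we take
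$$P_\theta(x,y)=m^{-1}\exp\big(-\langle\theta,H(y)-H(x)\rangle_+\big).$$
Then $\pi_\theta(x)\propto e^{-\langle\theta,H(x)\rangle}$. Reading $H$ as a sufficient statistic minus its observed value, (1) is the maximum likelihood algorithm of [21]. Assumptions (H1)–(H3) hold with $w(u)=|u|$.

The mean field is minus the gradient of the strictly convex, coercive function $\log\sum_xe^{-\langle\theta,H(x)\rangle}$. Let $\theta_*$ be its minimiser. By [1, Theorem 2], a bounded trajectory converges to $\theta_*$ if its weighted noise series converges. The Poisson decomposition in Proposition 7 gives this convergence almost surely on bounded trajectories. So stability here means almost sure convergence to $\theta_*$.

Let $d=1$ and $H(x)>0$. The *depth* $D(x)$ is the minimum, over paths from $x$ to a state with smaller $H$, of the maximum of $H-H(x)$ along the path. If $H(x)<0$, apply this definition to $-H$.

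**Theorem 2.** *A Metropolis instance with $d=1$ is stable if and only if $|H(x)|D(x)\le1$ whenever $H(x)\ne0$.*

A counter machine has finitely many control states and finitely many nonnegative integer counters, which it can increment, decrement and test for zero. It is *mortal* if it halts from every configuration. Mortality is $\Pi^0_2$-complete [18].

**Theorem 3.** *From any counter machine one can compute a Metropolis instance with $d=2$ with the following property. If the machine is mortal, then $\theta_n\to\theta_*$ almost surely from every initial condition. Otherwise $|\theta_n|\to\infty$ with positive probability from every initial condition.*

**Corollary 4.** *There is an algorithm which, given a Metropolis instance and a rational $\varepsilon>0$, proves either that the instance is stable or that it has an unstable $\varepsilon$-perturbation. The robustly stable instances are recursively enumerable. Already for $d=2$, neither the stable nor the unstable instances are.*

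Indeed, for a Metropolis instance the constants in the proof of Theorem 1 are computable from $m$, $d$, $\|H\|_\infty$ and the radius of a ball around $0$ inside $\operatorname{conv}H(\mathsf X)$. The last assertion follows from Theorem 3. We make no claim of efficiency.

## 3. Control of the fluctuations

Throughout, $C$ denotes a constant that may change from line to line, and $\{\mathcal F_n\}$ is the natural filtration. We use Lévy's zero–one law, also in the following form: adapted events $A_k$ occur infinitely often, almost surely on $\{\limsup_n\mathbb P(\bigcup_{k>n}A_k\mid\mathcal F_n)>0\}$.

For a kernel $P$ and $\lambda>0$, let $R=\lambda(\lambda I+I-P)^{-1}$. The matrix-forest theorem [11] states that
$$R(x,y)=\frac{\sum_{F(x)=y}\lambda^{\#\text{roots}}\prod_{e\in F}P(e)}{\sum_F\lambda^{\#\text{roots}}\prod_{e\in F}P(e)}.\tag{3}$$
Letting $\lambda\to0$ gives the tree formula for the invariant law. We record three facts:
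$$|\rho^V-\rho^{V'}|\le2m\|V-V'\|_\infty,\qquad \rho^V(y,y)\le\rho^V(x,y),\qquad \rho^V(x,z)\le\rho^V(x,y)+\rho^V(y,z).\tag{4}$$
The first two follow from the definition. For the third, (3) gives $R^2=R-\lambda\partial_\lambda R\le(m+1)R$ entrywise. Take $P(e)=n^{-V(e)}/m$ and $\lambda=1/n$, and let $n\to\infty$.

Consider now any perturbation of (1). Let $\hat\rho_n$ be $\rho^V$ for the costs $V(e)=-\log P_{n,\theta_n}(e)/\log n$.

**Lemma 5.** *For $n\ge2$ and $y\in\mathsf X$,*
$$\mathbb E\Big[\sum_{k=n}^{4n}\frac{1\{X_k=y\}}k\,\Big|\,\mathcal F_n\Big]\le Cn^{-\hat\rho_n(X_n,y)}.$$

*Proof.* Let $R_k$ be the resolvent of $P_{k,\theta_k}$ with $\lambda=1/n$, and let $Z_k=R_k(X_k,y)$. Each edge probability changes by a factor at most $e^{C/n}$ per step. By (3), $R_{k+1}\le e^{C/n}R_k$ entrywise. Since $PR=(1+\lambda)R-\lambda I$,
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le e^{C/n}Z_k-n^{-1}1\{X_k=y\}.$$
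Multiply by $e^{-C(k+1-n)/n}$ and sum over $k$. The expectation in the lemma is at most $CZ_n$, and (3) bounds $Z_n$. ∎

Choose random times $\tau_j\in I_j=(2^j,2^{j+1}]$, independent of each other and of the algorithm, with $\mathbb P(\tau_j=k)\propto1/k$. We call $Y_j=X_{\tau_j}$ the *skeleton*. Put $\hat H_j=H_{\tau_j-1}(\theta_{\tau_j-1},Y_j)$.

**Proposition 6.** *Fix $\delta>0$, and in the next display read $\tau_{J-1}$ as $2^J$. With conditional probability given $\mathcal F_{2^J}$ tending uniformly to one as $J\to\infty$, for all $j\ge J$,*
$$\hat\rho_{\tau_{j-1}}(Y_{j-1},Y_j)\le\delta,\qquad\Big|\theta_{2^j}-\theta_{2^J}-\log2\sum_{i=J}^{j-1}\hat H_i\Big|\le\delta j.\tag{5}$$
*Consequently, almost surely,*
$$\hat\rho_{\tau_j}(Y_j,Y_{j+1})\to0,\qquad\theta_{2^j}=\log2\sum_{i<j}\hat H_i+o(j).\tag{6}$$
*If $\nu_j$ are stopping times, then also $\hat\rho_{\nu_j}(X_{\nu_j},Y_{j+1})\to0$ almost surely along the $j$ for which $\nu_j\in I_j$.*

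*Proof.* By Lemma 5, each of these exponents exceeds $\delta$ with probability at most $C2^{-j\delta}$. Given the whole trajectory, the variables $\theta_{2^{i+1}}-\theta_{2^i}-\hat H_i\sum_{k\in I_i}1/k$ are independent, centred and bounded. Also $\sum_{k\in I_i}1/k=\log2+O(2^{-i})$. Hoeffding's inequality and a union bound finish the proof. ∎

The next result is a form of the small-gain argument of [21].

**Proposition 7.** *There are $r,\varepsilon_0>0$ such that, for every $\varepsilon_0$-perturbation, almost surely either $\{\theta_n\}$ is bounded or $\liminf|\theta_n|/\log n\ge2r$.*

*Proof.* By (H3) and compactness there is $a>0$ with the following property. If $|u|=1$ and $y$ is the root of a tree whose cost is within $a$ of the minimal tree cost, then $\langle\nabla w(u),H_\infty(u,y)\rangle\le-2a$.

Take $\varepsilon_0\le\min\{a/(4m),\,a/\|\nabla w\|_\infty,\,\|H\|_\infty/2,\,1\}$. By the tree formula, the other states have vanishing mass under the invariant law $\pi_{n,\theta}$ of $P_{n,\theta}$ as $|\theta|\to\infty$, uniformly in $n$. Hence, for $w(\theta)$ above some level,
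$$\sum_y\pi_{n,\theta}(y)\langle\nabla w(\theta),H(\theta,y)\rangle\le-a.$$
Let $W=\psi(w)$, where $\psi$ is smooth and convex, vanishes below that level, and eventually has slope one. Put $f_k=\langle\nabla W(\theta_k),H(\theta_k,\cdot)\rangle$. The drift absorbs the bias $H_k-H$, so
$$W(\theta_{k+1})\le W(\theta_k)+\frac{f_k(X_{k+1})-\pi_{k,\theta_k}f_k}{k+1}+\frac C{k^2}.$$

Write $P_k=P_{k,\theta_k}$, and let $g_k$ be the centred solution of $g_k-P_kg_k=f_k-\pi_{k,\theta_k}f_k$. Mean hitting times are at most $m(\min_eP_k(e))^{-m}$. Together with the resolvent identity, this gives
$$|g_k|+k|g_{k+1}-g_k|\le Ce^{K_1|\theta_k|},$$
where $K_1$ depends only on $m$ and the Lipschitz constant in (H2).

Start at time $n$ and stop when $|\theta_k|>(4K_1)^{-1}\log n$. As in [8], split the noise into $g_k(X_{k+1})-P_kg_k(X_k)$ and $P_kg_k(X_k)-P_kg_k(X_{k+1})$. The weighted sum of the first terms is a martingale with variance $O(n^{-1/2})$. Summation by parts bounds the weighted sum of the second terms by $O(n^{-3/4})$. So, with conditional probability $1-O(n^{-1/2})$, we have $W(\theta_k)\le W(\theta_n)+1$ up to the stopping time.

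Choose $r$ with $2r\max_{|u|=1}w<(4K_1)^{-1}\min_{|u|=1}w$. If $n$ is large and $|\theta_n|\le2r\log n$, then on this event the process is never stopped. Lévy's law concludes the proof. ∎

## 4. Proof of the criterion

Take $r$ from Proposition 7. Constants in this section do not depend on $\eta$ or $\Lambda$.

### 4.1. Acyclic graphs

Consider an $\varepsilon$-perturbation with $\varepsilon=\eta/K\le\varepsilon_0$, and an unbounded trajectory satisfying Propositions 6 and 7. The limit points of $|\theta_n|/\log n$ lie in $[2r,\frac32\|H\|_\infty]$.

Put $j_i=\lceil(1-\eta^2)^{-i}\rceil$, and let $u_i$ be a grid point nearest to $\theta_{2^{j_i}}/(j_i\log2)$. For large $i$, $\theta_n/\log n$ is within $C\eta^2$ of $u_i$ on all blocks $I_j$ with $j_i-1\le j<j_{i+1}$. By (4) and (6), for these $j$,
$$\rho_{u_i}(Y_j,Y_{j+1})+|\hat H_j-H_\infty(u_i,Y_j)|\le C(\eta^2+\varepsilon).$$
Let $v$ be the average of $H_\infty(u_i,Y_j)$ over $j_i\le j<j_{i+1}$. Then (6) gives
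$$|u_{i+1}-u_i-\eta^2(v-u_i)|\le C(\eta^4+\varepsilon\eta^2).$$
For $K$ large and $\eta_0$ small, these bounds imply (2). So the vertices $(u_i,Y_{j_i-1})$ eventually form an infinite path in the finite graph $\mathcal G_\eta$, which must contain a cycle. This proves (i).

### 4.2. Following a cycle

*The plan.* Repeat the cycle to obtain a periodic path $(u_i,x_i)$, $i\ge0$. Put $t_i=(1-\eta^2)^{-i}J\log2$. Edge $i$ supplies states $y_0,\dots,y_k$ and convex weights $p_1,\dots,p_k$. By doubling the error in (2) we may take the weights positive.

Cut $[t_i,t_{i+1}]$ into *stages* with lengths proportional to the $p_l$. On stage $l$ the planned state is $y_l$, and the planned velocity is $H_\infty(u_i,y_l)+e_i$. By (2) we can choose $|e_i|\le2\eta$ so that the path $\bar\theta$ with these velocities satisfies $\bar\theta(t_i)=t_iu_i$. We call $\{|\theta-\bar\theta(\log n)|\le\eta^2\log n\}$ the *tube*.

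*The perturbation.* At the planned state, let $H_n(\theta,\cdot)$ be the point nearest to the planned velocity in the closed ball of radius $3\eta$ around $H(\theta,\cdot)$. Elsewhere let $H_n=H$. In the tube, for large $J$, the planned velocity is attained exactly.

For $e=(x,y)$ and $L_n(\theta)=\min(\log n,2|\theta|/r)$, put
$$P_{n,\theta}(e)=m^{-1}\min\{1,P_\theta(e)e^{-a_n(e)L_n(\theta)}\}\,e^{-b_n(x)L_n(\theta)},$$
where $|a_n|\le3\eta$ and $0\le b_n\le10m\eta$. Write $V=V_{u_i}$. In the tube the edge costs are
$$(V(e)+a_n(e))_++b_n(x)\tag{7}$$
up to $O(\eta^2)$. If (5) holds with $\delta\le\eta^2$, each skeleton step taken in the tube therefore has exponent at most $\eta/2$ for the costs (7). Below, $\rho$ refers to these costs.

*Holding a state.* By (2) and (4), each planned state $x$, including the last one of the preceding edge, has $\rho^V(x,x)\le2\eta$. Take $b=10m\eta1_x$ and any $|a|\le3\eta$. Every forest in which $x$ is not a root then costs at least $2\eta$ more than the optimum. So a skeleton at $x$ stays at $x$.

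*Opening a route.* Let $x\ne y$ be consecutive planned states. Choose a forest $F$ with $F(x)=y$ and $V(F)\le\min V+\eta$. Let $a^F=-3\eta$ on $F$ and $a^F=3\eta$ elsewhere, and put $V'=(V+a^F)_+$. We claim that
$$V'(F')\ge V'(F)+2\eta\qquad\text{for every forest }F'\ne F.\tag{8}$$
If $F'\not\subset F$, the difference is at least $-\eta+3\eta$. If $F'\subsetneq F$, note that near-optimality gives $V(e)\le1+\eta$ on $F$. Hence $V'(e)\le1-2\eta$, and replacing an edge by a root costs at least $2\eta$. This proves (8).

*The passage.* To pass from $x$ to $y$, start from $a=0$ and $b=10m\eta1_x$. Make four linear changes in $\log n$, each occupying a fraction $\nu$ of the stage.

1. Move $a$ to $a^F$. The skeleton is held at $x$.
2. Lower $b$ to $0$. By (8), $\rho(x,z)\ge2\eta$ for $z\notin\{x,y\}$, and $\rho(x,y)$ does not increase. Once the skeleton has stepped from $x$ to $y$, we have $\rho(x,y)\le\eta/2$, so (4) gives $\rho(y,z)\ge3\eta/2$. The skeleton remains in $\{x,y\}$.
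3. Raise $b$ to $10m\eta1_y$. Inequality (8) persists, and $F(x)=F(y)=y$. The skeleton goes to $y$.
4. Move $a$ back to $0$. The skeleton is held at $y$.

Each stage has length at least a fixed multiple of $\log n$. So $a_n$ and $b_n$ change by $O(1/(n\log n))$ per step. Freeze them before time $2^J$. We obtain a $K\eta$-perturbation whose constant $\Lambda$ does not depend on $J$.

*Conclusion.* Suppose that $(X_{2^J},\theta_{2^J})=(x_0,\bar\theta(t_0))$ and that (5) holds. While $\theta_n$ is in the tube, $\hat H_j$ is the planned velocity, except on a fraction $4\nu$ of each stage and on $O(1)$ further blocks per stage. Hence
$$|\theta_n-\bar\theta(\log n)|\le C(\nu+\delta+o(1))\log n.$$
For small $\nu,\delta$ and large $J$, this is less than half the width of the tube. Since $\theta_n$ moves by $O(1)$ in a block, it never leaves the tube, and $|\theta_n|\to\infty$.

Finally, the chain stays at $x_0$ until time $2^J$ with positive probability. Each map $\theta\mapsto\theta+H(\theta,x_0)/(n+1)$ is onto, by Brouwer's theorem. So some $\theta_1$ leads to the required value of $\theta_{2^J}$. This proves (ii). ∎

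## 5. Metropolis noise

For a Metropolis instance, define the *energy* $E(x)=\langle u,H(x)\rangle$. Then $V_u(x,y)=(E(y)-E(x))_+$, and reversing a path from $x$ to $y$ changes its cost by $E(x)-E(y)$.

**Lemma 8.** *For all $x,y$ and every neighbour $z$ of $y$,*
$$\rho_u(x,y)\ge E(y)-E(x),\qquad\rho_u(x,y)\ge\min\{1,E(y)-E(z)\}.$$

*Proof.* Let $F(x)=y$. Reversing the path from $x$ to $y$ gives the first bound. For the second, assume $E(z)<E(y)$. If $F(z)=y$, reverse the path from $z$ to $y$. Otherwise add the edge $(y,z)$, which costs nothing and removes a root. ∎

*Proof of Theorem 2.* Suppose first that $H(x)D(x)>1$. The case $H(x)<0$ is symmetric. Let $\mathcal V$ be the set of states $y$ with $H(y)=H(x)$ that are joined to $x$ below the level $H(x)+D(x)$. They all have the same depth and the same set $\mathcal V$.

Let $u$ be near $H(x)$. If the path from $x$ in a forest reaches that level at a state $z$, reverse it up to $z$ and delete any edge that left $z$. This saves at least $uD(x)-1>0$. Together with Lemma 8, this bounds $\rho_u$ away from zero on $\mathcal V\times\mathcal V^c$.

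Start from $X_{2^J}=x$ and $\theta_{2^J}=H(x)J\log2$, a state reachable from a suitable $\theta_1$. By (5) and induction, with high probability the skeleton stays in $\mathcal V$ and $\theta_n\to\infty$.

Conversely, assume the stated inequalities and consider an unbounded trajectory. By Proposition 7 and symmetry, we may suppose $\theta_n\ge r\log n$ eventually. By Lemma 8 and (6), $H(Y_j)$ is eventually nonincreasing. It is therefore eventually a constant $h_0$, and $h_0>0$ by (6). Lemmas 5 and 8 also give $\sum_kk^{-1}1\{H(X_k)>h_0\}<\infty$. Thus, for a finite random $K_2\ge0$ and all large $n$,
$$\theta_n/h_0\le\log n+K_2.\tag{9}$$
By the last part of Proposition 6, the set $U=\{H<h_0\}$ is visited only finitely often. We show that this is impossible.

Let $R_k$ be the resolvent of $P_{\theta_k}$ with $\lambda=K_3/k$, and let $Z_k=R_k(X_k,U)\le1$. By (3), $R_{k+1}\ge e^{-C/k}R_k$, with $C$ independent of $K_3$. For $K_3=C+2$ and large $k$, $Z_k/k$ is then a submartingale until $U$ is hit. So the conditional probability at time $n$ of hitting $U$ is at least $Z_n$.

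Suppose that $X_n=x$ with $H(x)=h_0$, and that (9) holds. Write $E=\theta_nH$. Add a vertex $\partial$ and join it to the roots, so that forests become spanning trees. Give the edge $\{y,z\}$ the length $\max(E(y),E(z))$, and the edge $\{y,\partial\}$ the length $E(y)+\log n$. Up to bounded factors and a common factor, the weight of a forest in (3) is the exponential of minus the length of its tree.

Since $D(x)\le1/h_0$, some path from $x$ through $U$ to $\partial$ has all its edge lengths at most $E(x)+\log n+K_2$. Lengthen the edges $\{y,\partial\}$ with $y\notin U$ by $K_2+1$. Paths in a minimum spanning tree minimise the longest edge, so such a tree now has $F(x)\in U$. Its original length is within $m(K_2+1)$ of the optimum.

Hence $Z_n$ is bounded away from zero at infinitely many times. By Lévy's law, $U$ is visited infinitely often, a contradiction. ∎

## 6. Undecidability with two parameters

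### 6.1. Arithmetic

Following [12], assign a prime to each control state and to each counter. An integer $N$ encodes a configuration if exactly one state prime divides it, to the first power. The counters are the exponents of their primes, and all other factors are ignored.

Let $p$ be the product of the squares of the assigned primes. The residue of $N$ modulo $p$ determines whether $N$ encodes a nonhalting configuration. If it does, we call the residue *live*. One step of the machine is then
$$N\mapsto sN,\qquad s=a/b,\quad b\mid N,\tag{10}$$
where the integers $a,b$ depend only on the residue. Multiplying every $s$ by a large unassigned prime, we may assume $s>\beta:=2^{14}$. The machine is mortal exactly when (10) has no infinite orbit of live residues.

### 6.2. The program

Write $t=\log n$ and introduce coordinates
$$\theta=(\alpha,L\phi),\qquad\alpha=At+\Delta,\qquad T=t+\mu\Delta.$$
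The positive rationals $\mu,A,L$ are fixed in Section 6.3.

We first describe an ideal motion. It has finitely many *modes*, each with constant speeds $(v_\phi,v_\Delta)=(d\phi/dT,d\Delta/dT)$. A transition between modes occurs when a linear form, its *guard*, becomes nonpositive.

The motion consists of *rounds*. In each round $\phi$ goes from $-T$ to the right wall, with guard $T-\phi$, and then returns to the left wall, with guard $T+\phi$. Each round begins in a mode with speeds $(3,0)$. There are two kinds.

**Multiplication by $(Q,\sigma)$**, for rationals $Q>2$ and $0<\sigma\ne1$. Put $\phi_0=\frac12\operatorname{sign}(\sigma-1)$. The guard $\phi_0T+\Delta-\phi$ leads to a second mode, with speeds $(3,(1-\sigma)(3-\phi_0))$. From either mode, the right wall leads to a return mode with speeds
$$\Big(-\frac{Q+2}{Q-2},\ -\frac{(1-\sigma)(2-2\phi_0)}{Q-2}\Big).$$
Start from $(T_0,\Delta_0)$ with $|\Delta_0|\le T_0/4$. The first transition occurs at $T=(4T_0+\Delta_0)/(3-\phi_0)$. There $\phi$ has the sign of $\phi_0$, and $|\phi|\ge T/4$. At the right wall, $T=2T_0$ and $\Delta=\sigma\Delta_0+(1-\sigma)(2-2\phi_0)T_0$. The round ends at $(QT_0,\sigma\Delta_0)$.

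**Probe at level $y\ge0$.** Here $v_\Delta=0$ throughout. The guard $\Delta-yT$ leads to a mode with $v_\phi=5$. If this transition occurs the probe *fires*; otherwise it is *silent*. There are two return modes, with $v_\phi=-35/29$ after firing and $v_\phi=-9/7$ after silence.

A probe multiplies $T$ by $16\omega$, where $1\le\omega\le4/3$. We have $\omega=1$ if it is silent or fires at once.

A **step $(Q,\sigma)$** is a multiplication by $(Q/16^3,\sigma)$ followed by three probes. These are the *bottom* probe at level $0$, the *top* probe at level $2.56$, and the *range* probe at level $1.28$. The program repeats the following cycle.

1. *Ascent.* Perform the steps $(\beta,4),(\beta,\beta^4/4),(\beta,\beta^2),(\beta,\beta^2),\dots$ until a top probe is silent. Count these steps modulo $p$. Halt if the residue is not live. Otherwise let $s=a/b$ be its multiplier.
2. Perform the step $(s,s)$.
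3. *Descent.* Repeat the step $(\beta^{a-2b},\beta^{-2b})$ until a bottom probe fires.

The program also halts if a range probe is silent, or if a bottom probe fires outside a descent. To halt is to enter, at the left wall, a special mode with speeds $(3,0)$. The program needs only finitely many modes, and does not depend on $\mu,A,L$.

### 6.3. The instance

Let $S$ be one plus twice the largest absolute speed, and put $\mu=1/(2S)$. The *table* is the region $|\Delta|,|\phi|\le St$. On it, $t/2\le T\le3t/2$.

Each mode $q$ is a state of $\mathsf X$, with
$$H(q)=(A+\dot\Delta_q,\ L\dot\phi_q),\qquad(\dot\phi_q,\dot\Delta_q)=\frac{(v_\phi,v_\Delta)}{1-\mu v_\Delta}.$$
While the chain stays at $q$, $\theta_n$ follows the ideal motion. Note that $|\dot\phi_q|,|\dot\Delta_q|\le S-1$.

After substituting $T=t+\mu\Delta$, every guard is a positive multiple of a form $g=\Delta+g_1\phi+g_2t$. Put $\Gamma=(1,g_1/L)/(A-g_2)$. Then
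$$\langle\theta,\Gamma\rangle=t+\frac g{A-g_2}.\tag{11}$$
For each transition $q\to q'$ add two *gate states*, forming a path $q,z,z',q'$, with
$$H(z)=H(q)+\Gamma,\qquad H(z')=H(q')+(2/A,0).$$

Choose $A\ge20S$ so large that, for every guard,
$$0.95\,\alpha/A\le\langle\theta,\Gamma\rangle\le1.05\,\alpha/A\qquad\text{whenever }|\phi|\le5S\alpha/A.\tag{12}$$

Call a gate *downhill* if $\langle\theta,H(z')-H(z)\rangle\le0$. On the table this quantity is at most $Ct-L^2\phi(\dot\phi_q-\dot\phi_{q'})$, with $C$ independent of $L$. Choose $L$ so large that, on the table, a gate is downhill whenever $|\phi|\ge t/10$ and $\phi(\dot\phi_q-\dot\phi_{q'})>0$. This covers three cases:

- a wall gate, at or beyond its wall;
- a probe gate, while $\phi\le-T/5$;
- a multiplication gate, near its ideal transition when $|\Delta_0|\le T_0/4$, because $\dot\phi_q-\dot\phi_{q'}$ has the sign of $\sigma-1$.

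Give every mode and gate state $x$ two further neighbours, called *drains*, with values $H(x)+(4/A,\pm1/(SL))$.

Finally add four *core* states with values $(\pm B,0)$ and $(0,\pm B)$. Here $B$ is an integer at least four times every value of $|H|$ defined so far. Join the core states to each other, to all drains, and to the halting mode. This completes the instance.

### 6.4. Execution of the rounds

Put $\ell=(\log\log T)^2$ and $\kappa=\Delta/(A\log T)$. In the next lemma, $T$, $\Delta$ and $\kappa$ are evaluated at the start of a round.

**Lemma 9.** *Suppose that at time $n_0$ the chain is in a mode and $|\Delta|,|\phi|\le(S-\frac12)t$. With probability tending uniformly to one as $n_0\to\infty$, the chain follows the program until it halts, or forever, and each round takes finite time. Moreover, from the third round on:*

*(i) a multiplication with $|\Delta|\le T/4$ ends at $(QT,\sigma\Delta)+O(\ell)$;*

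*(ii) a probe ends at $(16\omega T,\Delta)+O(\ell)$, with $1\le\omega\le4/3$, and $\omega=1$ if it is silent;*

*(iii) a probe at level $y>0$ fires with $\omega=1$ if $\Delta\le yT$, and is silent if $\Delta\ge2.01yT$;*

*(iv) a bottom probe fires with $\omega=1+O(T^{-0.005})$ if $\kappa\le0.99$, and is silent if $\kappa\ge1.01$.*

*If the initial mode begins a round and $\phi+T=O(1)$, these statements hold from the first round.*

*Proof.* On the table, a move into a drain, or from a mode $q'$ back to a state $z'$, has probability $O(n^{-1.9})$. A move from a mode into a gate has probability $O(n^{-0.9})$. From a gate state, the next state is a mode with probability at least $1/m$. So the expected sum of $1/n$ over the times spent in gate states is $O(n_0^{-0.9})$.

Consequently, with probability tending to one, no drain is entered and no backward move occurs before halting. On the same event, gate states displace $\Delta$ and $\phi$ by at most $1$ in total, and the table is never left. We stop the process if any of this fails.

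By (11), the probability of moving from $q$ to $z$ at time $n$ is
$$\frac1{mn}\exp\Big(-\frac g{A-g_2}\Big).\tag{13}$$
If the gate is downhill, then from $q$ or any gate state attached to its outgoing transitions, the stay in $q$ ends within four steps with probability at least a constant times (13).

Consider a stay beginning at time $t_1$. Every guard of the current mode decreases at a constant rate, up to an error $O(1)$. The only exception is the bottom probe, whose guard is constant. For a decreasing guard, summing (13) gives two bounds:

- its gate is entered while $g>\ell$ with probability at most $Ce^{-\ell/C}$;
- the stay survives a $t$-interval of length $\ell$, on which the gate is downhill and $g\le O(1)$, with probability at most $Ce^{-\ell/C}$.

Every nonhalting mode has a wall gate. Outside these events, the stay therefore ends by time $Ct_1$.

For the bottom probe, (13) is of order $T^{-\kappa}/n$. If $\kappa\ge1.01$, it fires before time $Ct_1$ with probability $O(t_1^{-0.01})$. If $\kappa\le0.99$, it fires within time $\ell T^{0.99}$, except with probability $Ce^{-\ell/C}$.

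Thus each stay has an exceptional event of probability $O((\log t_1)^{-2})$. Outside these events, a right wall is passed with $\phi\ge T-O(\ell)$. The following left wall is then passed with $\phi+T=O(\ell)$, so the third and later rounds start in this position. The formulas of Section 6.2 now give (i)–(iv).

Each such round has at most three stays and multiplies $T$ by at least $2$. The exceptional probabilities therefore sum to $O(1/\log\log n_0)$. ∎

### 6.5. What the program computes

Put $\xi=100\Delta/T$.

**Lemma 10.** *Suppose that the conclusions of Lemma 9 hold.*

*(i) If the program never halts, then (10) has an infinite live orbit.*

*(ii) Let $N_1$ be a sufficiently large point of an infinite live orbit. If an ascent starts with $\phi+T=O(1)$, $\kappa=\frac12+o(1)$ and $\xi=(4+o(1))\beta^{-N_1}$, then the program never halts.*

*Proof.* (i) By Lemma 9 and the choice of levels, every late step has the following properties, with $\xi$ and $\kappa$ evaluated at its end.

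- Since the range probe fires, $\xi\le17$.
- If the top probe is silent, or if the top or range probe has $\omega\ne1$, then $\xi\ge1/2$.
- If the bottom probe is silent then $\kappa\ge0.98$, and if it fires then $\kappa\le1.02$.

Two consecutive bottom probes cannot both fire. So eventually every step starts with $\xi\le17$ and with $\kappa$ bounded below by a positive constant. In particular, Lemma 9(i) applies.

Ascents terminate because $\xi$ grows geometrically, and descents terminate because $\Delta$ shrinks geometrically. The relative errors $O(\ell/\Delta)$ are dominated by geometric series. They sum over a cycle to $O(\ell/\log T)=o(1)$.

Let cycle $j$ have $N_j$ ascending steps, $M_j$ descending steps and multiplier $s=a/b$. Let $T_j,\kappa_j$ be the values at the start of its ascent, and $\xi_j$ the value at the end of its ascent. A bottom probe has just fired, and the next one is silent after $\Delta$ is multiplied by $4$. Hence
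$$0.24\le\kappa_j\le1.02,\qquad1/2\le\xi_j\le17.\tag{14}$$

Only the last ascending step and the step $(s,s)$ can end with $\xi\ge1/2$. So at most five probes per cycle have $\omega\ne1$. It follows that
$$\xi_{j+1}=(1+o(1))\,\xi_j\,\beta^{N_{j+1}-aM_j}/\Omega_j,\qquad1\le\Omega_j\le(4/3)^5.$$
By (14), $N_{j+1}=aM_j$.

At the start of ascent $j$ we have $\xi\asymp\beta^{-N_j}$ and $\Delta\asymp\log T_j$. Therefore
$$\log T_j=N_j\log\beta+O(\log N_j).\tag{15}$$
The cycle multiplies $\Delta$ by $(1+o(1))s\beta^{2(N_j-bM_j)}$. Combining this with (15) and $N_{j+1}=aM_j$ gives
$$\kappa_{j+1}=(1+o(1))\,\kappa_j\,\beta^{2(N_j-bM_j)}\,\frac{N_j}{bM_j}.$$
By (14), $N_j=bM_j$. Hence $N_{j+1}=sN_j$ for all large $j$, and every $N_j$ has a live residue.

(ii) Suppose that a cycle starts with $\kappa$ within ten per cent of $1/2$, and $\xi\beta^N$ within ten per cent of $4$, where $N$ is on the orbit.

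The first step makes $\kappa$ close to $2$, and later ascending steps increase it. So the bottom probes are silent. The top probe is first silent at step $N$, when $\xi$ is close to $4$. Every range probe fires with $\omega=1$. The step $(s,s)$ preserves $\xi$ and increases $\kappa$.

After $N/b$ descending steps, the cycle has multiplied $\Delta$ by $s(1+o(1))$. By (15) it has multiplied $\log T$ by the same factor. So $\kappa$ is again close to $1/2$, and the bottom probe fires. At the earlier descending steps $\kappa\ge\beta^2/3$, so it was silent.

The next cycle therefore starts with $N$ replaced by $sN$. Both $\kappa$ and $\xi\beta^N$ have changed by relative amounts $O((\log N)^2/N)$. The sum of these errors along the orbit tends to zero as $N_1\to\infty$, which closes the induction. ∎

### 6.6. Proof of Theorem 3

*The machine is not mortal.* An infinite live orbit is increasing, so it contains arbitrarily large $N_1$. Choose the large solution $T$ of $50A\log T=4\beta^{-N_1}T$. Put $\Delta=\frac A2\log T$ and $\phi=-T$, and choose $n_0$ with $\log n_0=T-\mu\Delta+o(1)$.

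The corresponding point $\theta/\log n_0$ is a convex combination of the four core values. From any initial condition, let the chain go to the core and spend the corresponding fractions of logarithmic time at these four states. Then let it move to the first mode of an ascent, arriving at time $n_0$. This finite path has positive probability and reaches the required $\theta$ up to $O(1)$.

By Lemmas 9 and 10(ii), with high conditional probability the program never halts. Then $\alpha\ge0.95A\log n\to\infty$.

*The machine is mortal.* We work almost surely on the event that $\{\theta_n\}$ is unbounded. Put $u_j=\theta_{2^j}/(j\log2)$. By Proposition 7, $|u_j|\ge r$ eventually, and $u_{j+1}-u_j\to0$. Measure energies at $u_j$. By (6) and Lemma 8, the energy of $Y_{j+1}$ exceeds that of $Y_j$ by at most $o(1)$, and no neighbour of $Y_j$ lies more than $o(1)$ below it.

The lowest core state has energy at most $-B|u_j|/\sqrt2$. Every state outside the core has energy at least $-B|u_j|/4$. Hence $Y_j$ is not a drain for large $j$.

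Suppose that some late $Y_j$ is in the core. Its energy is then at most $-B|u_j|/2$, so $Y_{j+1}$ is in the core too, and so are all later skeleton states. By (6), for a small fixed $\delta>0$, $|\theta_{2^j}|$ decreases from index $j$ to index $\lceil(1+\delta)j\rceil$ for all large $j$. This contradicts $|\theta_n|\to\infty$.

So the skeleton eventually avoids the core. By the last part of Proposition 6 and Lemma 8, only finitely many of the events
$$A_n=\{X_n\text{ minimises }\langle\theta_{n-1},H\rangle\}$$
occur.

For large $j$, $Y_j$ is a mode or a gate state. Comparing it with its two drains gives $|\phi|\le4S\alpha/A+o(t)$. Since $|u_j|\ge r$, the ratio $\alpha/t$ is bounded away from zero, and (12) applies. Each gate state then lies above its adjacent mode by a fixed amount. So $Y_j$ is a mode, and (6) gives
$$\limsup\max(|\Delta|,|\phi|)/t\le S-1.$$

The hypothesis of Lemma 9 therefore holds at infinitely many times. At each such late time, Lemmas 9 and 10(i) show that the halting mode is reached with conditional probability at least $1/2$. From there the chain moves to a lowest core state with probability at least $1/m$. By Lévy's law, infinitely many $A_n$ occur, a contradiction.

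Thus $\{\theta_n\}$ is almost surely bounded, and it converges to $\theta_*$. ∎
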